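# On the convergence of the exponential multiplier method: a proof by primal comparison

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of the convergence theorem of Tseng and Bertsekas for the exponential multiplier method. The theorem applies to a convex program with a Kuhn–Tucker vector and a nonempty bounded solution set, when all constraints share a penalty parameter that is bounded away from zero. It asserts that the multipliers converge to a dual solution, and that the weighted averages of the primal iterates are bounded and have only optimal cluster points. Our proof compares each iterate with the points of a segment ending at a solution. It uses neither optimality conditions for the subproblems nor the dual proximal interpretation of the method. It also extends to inexact minimization with summable weighted errors.

*Key words:* Convex programming, multiplier method, exponential penalty, ergodic convergence.

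## 1. Introduction

Let $f,g_1,\dots,g_m:\mathbb R^n\to(-\infty,\infty]$ be closed proper convex functions, and let $X=\{x\mid f(x)<\infty\}$. We are concerned with the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } g_j(x)\le 0,\quad j=1,\dots,m,$$

whose optimal value we denote by $f^*$. The following is assumed throughout.

**Assumption A.** (a) The set $X^*$ of optimal solutions of (P) is nonempty and bounded.

(b) Every $g_j$ is finite on $X$.

(c) There is a *Kuhn–Tucker vector*, that is, a vector $\lambda\in[0,\infty)^m$ with

$$f(x)+\sum_j\lambda_jg_j(x)\ge f^*\qquad\forall x\in X. \tag{1.1}$$

The dual problem is to maximize $d(\mu)=\inf_{x\in X}\{f(x)+\sum_j\mu_jg_j(x)\}$ over $\mu\ge0$. Taking $x\in X^*$ shows that $d\le f^*$. Under Assumption A, the optimal dual solutions are therefore exactly the Kuhn–Tucker vectors.

Tseng and Bertsekas [10] assume (a), (b), and a constraint qualification: $\operatorname{ri}X\subset\operatorname{ri}(\operatorname{dom}g_j)$ for all $j$, and some feasible point of $\operatorname{ri}X$ satisfies all non-affine constraints strictly.¹ These conditions imply (c) by [9, Theorem 28.2], as is noted in [10], so Assumption A covers their setting.

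The exponential multiplier method of Kort and Bertsekas [7] starts from any $\mu^0\in(0,\infty)^m$ and generates

$$x^k\in\arg\min_{x\in X}\Big\{f(x)+\frac1{\omega^k}\sum_j\mu_j^k\big(e^{\omega^kg_j(x)}-1\big)\Big\}, \tag{1.2}$$

$$\mu_j^{k+1}=\mu_j^k\,e^{\omega^kg_j(x^k)},\qquad j=1,\dots,m, \tag{1.3}$$

where the penalty parameters satisfy

$$\omega^k\ge\bar\omega>0\qquad\forall k. \tag{1.4}$$

Our statements concern any sequences so generated; for attainment of the minimum in (1.2), see [1, p. 337]. The weighted primal averages are

$$y^k=\frac1{s^k}\sum_{i=0}^k\omega^ix^i,\qquad\text{where } s^k=\sum_{i=0}^k\omega^i. \tag{1.5}$$

The main theorem of [10], Proposition 3.1 there, states that $\{\mu^k\}$ converges to an optimal dual solution, that $\{y^k\}$ is bounded, and that all cluster points of $\{y^k\}$ solve (P). We give a simpler proof of this theorem. The separate rate estimates of [10] for linear programs are not considered.

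The proof in [10] identifies (1.2)–(1.3) with a proximal algorithm for $d$, in which the proximal term is the entropy distance. It obtains convergence of $\{\mu^k\}$ from properties of Bregman projections, and optimality of the limit from asymptotic complementary slackness and ergodic feasibility. The shortest earlier route that we know combines the dual analysis of Chen and Teboulle [3] with primal averaging, as presented by Yan and He [12]; see also Kiwiel [6] and, for a proximal variant, Laude [8]. That route has five steps:

1. Show, by subdifferential calculus or a saddle point argument, that $x^k$ minimizes the ordinary Lagrangian at $\mu^{k+1}$, so that the method is a dual proximal algorithm.
2. Combine the optimality condition of the proximal step with the three-point identity for Bregman distances.
3. Deduce that $d(\mu^k)\to f^*$, and use upper semicontinuity of $d$ to show that cluster points of $\{\mu^k\}$ are optimal.
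4. Obtain convergence from monotonicity of the distance to a cluster point.
5. Average the primal iterates.

Our contribution is to dispense with the first three steps. We observe that, after a normalization, the minimum value in (1.2) is a lower bound for the penalized cost at every smaller penalty parameter $t$ (Lemma 2.1). This follows directly from the definition of convexity. At $t=0$ the bound yields the monotonicity needed in step 4 and the cost estimate needed in step 5. As $t\downarrow0$ it yields (1.1) for every cluster point of $\{\mu^k\}$. The dual function never enters the argument, and accordingly we obtain no estimate of $d(\mu^k)$.

The remaining ingredients are known. Our function $V_\lambda$ is the entropy distance up to an additive constant. Its monotonicity along the iterates is due to Censor and Zenios [2], and its use in step 4 to Eckstein [4]. The averages (1.5), and the bound on their constraint violation through (1.3), come from [10]. Ergodic bounds of order $1/s^k$ appear in [12]. Comparison along a segment ending at a solution is itself a familiar device, applied in the dual space in [10, Section 4.1].

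Regarding notation, sums over $j$ run from $1$ to $m$, and "ri" and "dom" denote relative interior and effective domain. We fix a point $x^*\in X^*$. Subtracting a constant from $f$ changes neither the iterates nor the primal and dual solutions, so from now on we take

$$f^*=0.$$

## 2. The comparison inequality

For $x\in X$, $\mu\ge0$ and $t\ge0$, let

$$P(x,\mu,t)=tf(x)+\sum_j\mu_j\big(e^{tg_j(x)}-1\big).$$

By (1.2), $x^k$ minimizes $P(\cdot,\mu^k,\omega^k)$ over $X$. By (1.3), the minimum value is

$$p^k=P(x^k,\mu^k,\omega^k)=\omega^kf(x^k)+\sum_j(\mu_j^{k+1}-\mu_j^k). \tag{2.1}$$

**Lemma 2.1.** *For all $k$, all $x\in X$ and all $t\in[0,\omega^k]$,*

$$p^k\le P(x,\mu^k,t). \tag{2.2}$$

*In particular, taking $t=0$, we have $p^k\le0$.*

**Proof.** Let $z=x^*+(t/\omega^k)(x-x^*)\in X$. Since $f(x^*)=0$ and $g_j(x^*)\le0$, convexity gives $\omega^kf(z)\le tf(x)$ and $\omega^kg_j(z)\le tg_j(x)$ for all $j$. Hence $p^k\le P(z,\mu^k,\omega^k)\le P(x,\mu^k,t)$. □

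To follow the multipliers, we define for $\lambda,\mu\in[0,\infty)^m$

$$V_\lambda(\mu)=\sum_j(\mu_j-\lambda_j\ln\mu_j),$$

where $-\ln0=\infty$, and the $j$th term is read as $\mu_j$ if $\lambda_j=0$. As a function of $\mu_j$, this term decreases strictly on $[0,\lambda_j]$ and increases strictly to $\infty$ on $[\lambda_j,\infty)$. Thus $V_\lambda$, which is continuous as a map into $(-\infty,\infty]$, has bounded level sets and has $\lambda$ as its unique minimizer.

## 3. Convergence analysis

In this section, $\{x^k\}$ and $\{\mu^k\}$ are generated by (1.2)–(1.4).

### 3.1. Convergence of multipliers

**Lemma 3.1.** *The sequence $\{\mu^k\}$ converges to a Kuhn–Tucker vector.*

**Proof.** Let $\lambda$ be any Kuhn–Tucker vector. Since $\ln\mu_j^{k+1}-\ln\mu_j^k=\omega^kg_j(x^k)$, we have from (2.1), (1.1) and Lemma 2.1 that

$$V_\lambda(\mu^{k+1})-V_\lambda(\mu^k)=p^k-\omega^k\Big(f(x^k)+\sum_j\lambda_jg_j(x^k)\Big)\le p^k\le0. \tag{3.1}$$

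Hence $\{V_\lambda(\mu^k)\}$ is nonincreasing and has a finite limit. It follows that $\{\mu^k\}$ is bounded and, by (3.1), that $p^k\to0$.

Let $\bar\mu$ be a cluster point of $\{\mu^k\}$, and fix $x\in X$. Passing to the limit in (2.2) along a subsequence gives

$$0\le tf(x)+\sum_j\bar\mu_j\big(e^{tg_j(x)}-1\big)\qquad\forall t\in[0,\bar\omega]. \tag{3.2}$$

Dividing by $t$ and letting $t\downarrow0$, we obtain $f(x)+\sum_j\bar\mu_jg_j(x)\ge0$. Thus $\bar\mu$ is a Kuhn–Tucker vector.

We may therefore take $\lambda=\bar\mu$ above. Then $\{V_{\bar\mu}(\mu^k)\}$ converges, so $V_{\bar\mu}$ has the same value at all cluster points of $\{\mu^k\}$. One of these points, $\bar\mu$, is its unique minimizer. Hence there is no other, and $\mu^k\to\bar\mu$. □

### 3.2. Optimality of the primal averages

We can now prove the theorem of Tseng and Bertsekas.

**Proposition 3.1.** *Under Assumption A, the multipliers $\mu^k$ of the method (1.2)–(1.4) converge to an optimal dual solution. The averages $y^k$ of (1.5) form a bounded sequence, all of whose cluster points solve (P).*

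**Proof.** The first assertion is Lemma 3.1. By convexity, together with $p^i\le0$ and (2.1) in the first line and (1.3) in the second,

$$s^kf(y^k)\le\sum_{i=0}^k\omega^if(x^i)\le\sum_j(\mu_j^0-\mu_j^{k+1}), \tag{3.3}$$

$$s^kg_j(y^k)\le\sum_{i=0}^k\omega^ig_j(x^i)=\ln(\mu_j^{k+1}/\mu_j^0). \tag{3.4}$$

Since $\{\mu^k\}$ is bounded, the right-hand sides are bounded above by a constant $C$. The closed convex function $\phi=\max\{f,g_1,\dots,g_m\}$ therefore satisfies

$$\phi(y^k)\le C/s^k,\qquad\text{where } s^k\to\infty. \tag{3.5}$$

As $X^*=\{x\mid\phi(x)\le0\}$, lower semicontinuity shows that every cluster point of $\{y^k\}$ lies in $X^*$.

Finally, take an open ball centered at $x^*$ and containing $X^*$. On its compact boundary, $\phi$ is positive and hence at least some $\delta>0$. Since $\phi$ is convex and $\phi(x^*)=0$, we have $\phi\ge\delta$ everywhere outside the ball. By (3.5), $y^k$ lies in the ball for all large $k$. □

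## 4. Extension to inexact minimization

The proof of Proposition 3.1 is complete, and this section is a supplement to it. Because we used only the function values attained in the subproblems, the argument tolerates errors in those values. It also allows (1.4) to be relaxed to $\sum_k\omega^k=\infty$, the condition used in [3]. Other approximation criteria for nonquadratic multiplier methods are studied in [5, 6], and ergodic bounds with function value errors are given for the quadratic method in [11].

**Proposition 4.1.** *Let Assumption A hold, and let $\omega^k>0$ and $\varepsilon^k\ge0$ satisfy $\sum_k\omega^k=\infty$ and $\sum_k\omega^k\varepsilon^k<\infty$. Suppose that $\mu^0\in(0,\infty)^m$, that each $x^k\in X$ attains the infimum in (1.2) to within $\varepsilon^k$, and that $\mu^{k+1}$ is given by (1.3). Then the conclusions of Proposition 3.1 hold.*

**Proof.** Define $p^k$ by (2.1), and let $\eta^k=\omega^k\varepsilon^k$ and $r^k=\eta^k-p^k$. The proof of Lemma 2.1 gives

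$$-r^k\le P(x,\mu^k,t)\qquad\forall x\in X,\ \forall t\in[0,\omega^k], \tag{4.1}$$

and in particular $r^k\ge0$. For any Kuhn–Tucker vector $\lambda$, the equality and the first inequality in (3.1) remain valid. They show that $V_\lambda(\mu^k)+\sum_{i\ge k}\eta^i$ decreases by at least $r^k$ at step $k$. Hence $\{V_\lambda(\mu^k)\}$ converges, $\{\mu^k\}$ is bounded, and $\sum_kr^k<\infty$.

Let $\tau^k=\min\{\omega^k,1\}$. Since $\sum_k\tau^k=\infty$, there is a subsequence along which $r^k/\tau^k\to0$ and $\mu^k$ tends to some $\bar\mu$. The function $P(x,\mu^k,\cdot)$ is convex and vanishes at $0$, so (4.1) yields

$$-r^k\le P(x,\mu^k,\tau^kt)\le\tau^kP(x,\mu^k,t)\qquad\forall x\in X,\ \forall t\in[0,1].$$

Dividing by $\tau^k$ and passing to the limit along the subsequence gives (3.2), with $1$ in place of $\bar\omega$. The rest of the proof of Lemma 3.1 is unchanged. So is the proof of Proposition 3.1, once $\sum_i\eta^i$ is added to the right-hand side of (3.3). □

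In this setting, the conclusions of steps 1 and 3 of the dual route can fail. Take $n=m=1$, $f(x)=x$, $g_1(x)=-x$ and $\omega^k=1$, and let

$$\mu^k=1+2^{-k},\qquad x^k=\ln(\mu^k/\mu^{k+1}).$$

Then (1.3) holds, and the errors in (1.2) are $\varepsilon^k=\mu^{k+1}-1-\ln\mu^{k+1}$, which are summable. Proposition 4.1 applies, although $d(\mu^k)=-\infty$ for every $k$. Thus the comparison argument does not rely on those steps even implicitly.

---

¹ Assumption A(c) of [10] does not say explicitly that this point satisfies the affine constraints. The requirement is part of the theorem of [9] invoked there, and is clearly intended. Without it there may be no dual solution: for $f(x)=-\sqrt x$ on $[0,\infty)$ and $g_1(x)=x$, we have $d(\mu)=-1/(4\mu)$.

## References

[1] D.P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods* (Academic Press, New York, 1982).

[2] Y. Censor and S.A. Zenios, "Proximal minimization algorithm with D-functions," *Journal of Optimization Theory and Applications* 73 (1992) 451–464.

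[3] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM Journal on Optimization* 3 (1993) 538–543.

[4] J. Eckstein, "Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming," *Mathematics of Operations Research* 18 (1993) 202–226.

[5] J. Eckstein, "A practical general approximation criterion for methods of multipliers based on Bregman distances," *Mathematical Programming* 96 (2003) 61–86.

[6] K.C. Kiwiel, "Proximal minimization methods with generalized Bregman functions," *SIAM Journal on Control and Optimization* 35 (1997) 1142–1168.

[7] B.W. Kort and D.P. Bertsekas, "A new penalty function method for constrained minimization," in: *Proceedings of the 1972 IEEE Conference on Decision and Control* (New Orleans, 1972) pp. 162–166.

[8] E. Laude, "All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization," arXiv:2602.15710 (2026).

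[9] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

[10] P. Tseng and D.P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Mathematical Programming* 60 (1993) 1–19.

[11] Y. Xu, "Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming," arXiv:1711.05812 (2017).

[12] S. Yan and N. He, "Bregman augmented Lagrangian and its acceleration," arXiv:2002.06315 (2020).
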